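# Minimax rates for covariate-adjusted precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## Summary

In genetical genomics, a network among $p$ genes is described by the error precision matrix in a regression of their expression levels on $q$ markers. Suppose that each gene has effectively $k$ regulators and $d$ neighbours, and that the precision matrix has matrix $L_\infty$ norm at most $M$. Existing spectral norm theory requires $k$ to be smaller than the square root of the sample size $n$. We show that, in high dimensions, the minimax rate over capped-$\ell_1$ classes is

$$M\min\left\{1,\ d\left(\frac{\log p}{n}\right)^{1/2}+d^{1/2}\,\frac{k\log q}{n}\right\}.$$

The rate for known regression coefficients is therefore attainable exactly when $k=O\{(dn\log p)^{1/2}/\log q\}$. For normal errors the upper bound holds for every design with normalized columns, and a variant covers non-normal errors. Methods that treat lasso or Dantzig selector residuals as the true errors incur $d$ in place of $d^{1/2}$. Our estimator is not a polynomial-time procedure, and a bound for low-degree polynomials suggests that this is unavoidable.

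*Some key words:* Constrained $\ell_1$ minimization; Gaussian graphical model; Minimax lower bound; Multivariate regression; Spectral norm.

## 1. Introduction

Two genes that share a genetic regulator have correlated expression levels even if they do not interact. When markers and expression levels are recorded on the same subjects, this confounding can be removed by regression. The regression must itself be estimated in high dimensions, and this paper determines what that costs in estimating the network.

Without covariates the problem is well understood. Estimators include those of Meinshausen & Bühlmann (2006), Yuan (2010) and Cai et al. (2011). For precision matrices with $d$ nonzero entries per row and matrix $L_\infty$ norm at most $M$, Cai et al. (2016) obtained the minimax spectral norm rate $Md(\log p/n)^{1/2}$. We call this the oracle rate.

With covariates, Yin & Li (2011) studied a penalized likelihood. Cai et al. (2013) applied constrained $\ell_1$ minimization to Dantzig selector residuals. Their Theorem 4 gives the oracle rate, with $\log(pq)$ in place of $\log p$, if the number $k$ of regulators per gene is $O[\{n/\log(pq)\}^{1/2}]$ and a norm of the inverse covariance matrix of the markers is controlled. The sharpest later result known to us is that of Chen et al. (2016), who assume normal errors. They weakened the design condition, allowed capped-$\ell_1$ sparsity, and estimated each entry with a remainder of order $(d\log p+k\log q)/n$. Their spectral norm theorem still requires $k=o\{(n/\log q)^{1/2}\}$. In related work, Lv et al. (2021) analysed joint estimation under general structural constraints, and Tan et al. (2022) estimated an unstructured error covariance matrix.

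Adding entrywise errors along a row suggests that adjustment costs $dk\log q/n$. We prove that this cost is real for plug-in methods, but that the minimax cost is only $d^{1/2}k\log q/n$. For example, let $p=q=n^2$, $d\asymp n^{2/5}$ and $k\asymp n^{2/3}$. The estimator of Cai et al. (2013) is then not uniformly consistent, whereas ours attains the oracle rate. The gain comes from adjusting every sparse linear combination of the genes afresh.

The results have three limitations. Our estimator uses exhaustive search and a bound on $k$. It needs normal errors or a sub-Gaussian covariate vector, while Cai et al. (2013) impose only coordinatewise tail conditions. Finally, for exactly sparse coefficients our bounds match in the matrix $L_\infty$ norm, but in the spectral norm they can differ by a factor $(\log q)^{1/2}$.

## 2. Covariate-adjusted estimation with directional instruments

### 2·1. *The model*

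We observe $n$ independent copies of $(x,y)\in\mathbb R^q\times\mathbb R^p$, where $p,q\geq3$ and

$$y=\Gamma_0x+z.$$

The error $z$ is independent of $x$, with mean zero, covariance matrix $\Sigma_0=(\sigma_{ij})$ and precision matrix $\Omega_0=(\omega_{ij})$. The rows of $\Gamma_0=(\gamma_{ij})$ and $\Omega_0$ are $\gamma_i^{\rm T}$ and $\omega_i^{\rm T}$. In matrix form $Y=X\Gamma_0^{\rm T}+Z$, and a subscript on a data matrix selects a column.

For a vector, $|a|_r$ is the $\ell_r$ norm and $|a|_0$ is the number of nonzero entries. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{L_\infty}$ is the largest absolute row sum. On $\mathbb R^n$, let $\langle a,b\rangle=a^{\rm T}b/n$ and $\|a\|_n^2=\langle a,a\rangle$. Fix a positive integer $k$ and numbers $\lambda\geq(\log q/n)^{1/2}$ and $\tau\geq(\log p/n)^{1/2}$, and put

$$\rho_m=(k\lambda^2+m\tau^2)^{1/2},\qquad \phi_m=k\lambda^2+m^{1/2}\tau .$$

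In each optimization below, ties are broken by a fixed measurable rule, and a fixed value is used if there is no solution.

### 2·2. *Estimation of $\Gamma_0$*

Let $\hat\gamma_i$ minimize $\|Y_i-X\gamma\|_n$ subject to $|\gamma|_0\leq2k$. Write

$$\hat\Gamma=(\hat\gamma_1,\ldots,\hat\gamma_p)^{\rm T},\qquad R=Y-X\hat\Gamma^{\rm T},\qquad \hat\sigma_i=\|R_i\|_n.$$

Let $P_T$ be the orthogonal projection onto the span of $\{X_j:j\in T\}$. The part of $r\in\mathbb R^n$ that a few markers can explain is measured by

$$\|r\|_*=\max_{|T|\leq4k}\|P_Tr\|_n .$$

### 2·3. *Estimation of $\Omega_0$*

Each $R_i$ retains a small covariate effect, and these effects can accumulate in a combination $Rv$. We therefore construct a separate instrument for each direction in

$$\mathcal D=\{v\in\mathbb Z^p:1\leq|v|_1\leq1/\tau\},$$

namely

$$r_v\in\arg\max\{\langle r,Rv\rangle:\ \|r\|_n\leq1,\ \|r\|_*\leq10\rho_{|v|_1}\}.\tag{1}$$

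For each gene $i$, let $\hat w^{(i)}$ minimize $|w|_1$ over $w\in\mathbb R^p$ subject to $w_i=1$ and

$$|\langle Rw,r_v\rangle|\leq A\hat\sigma_i|w|_1\phi_{|v|_1}\qquad(v\in\mathcal D,\ v_i=0),\tag{2}$$

where $A$ is a constant. This vector estimates $\omega_i/\omega_{ii}$. Let $C_0$ bound the condition number of $\Omega_0$, and let $\tilde\Omega$ have $i$th row $\hat w^{(i)}/t_i$, where

$$t_i=\max\{\langle R_i,R\hat w^{(i)}\rangle,\ \hat\sigma_i^2/(2C_0)\}.$$

The estimator $\hat\Omega$ minimizes $\|\Omega-\tilde\Omega\|_{L_\infty}$ over symmetric $\Omega$ with $\|\Omega\|_{L_\infty}\leq M$.

The bias allowance $k\lambda^2$ in (2) does not grow with the number of genes in $v$. It thus limits the Euclidean norm of the bias of a whole row, which is the source of the factor $d^{1/2}$.

Several ingredients are borrowed. Scores nearly orthogonal to the covariates go back to Zhang & Zhang (2014). For a scalar parameter, it is known that only one of two regressions need be very sparse (Javanmard & Montanari, 2018; Bradic et al., 2019; Shah & Bühlmann, 2023). A tolerance depending on $|w|_1$ was used by Rosenbaum & Tsybakov (2010), and the symmetrization follows Yuan (2010). The new step is to use one instrument for each of exponentially many directions within a single $\ell_1$ minimization.

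### 2·4. *Tuning parameters*

The procedure takes $k$, $A$, $C_0$ and $M$ as inputs. It does not use the sparsity of $\Omega_0$. The bound $M$ enters only in the last step, where it keeps the loss bounded.

## 3. Rates of convergence

### 3·1. *Upper bounds for $\hat\Omega-\Omega_0$*

Let $K>0$ and $C_0\geq2$ be constants, and let $d$ be a positive integer.

*Condition* 1. The error $z$ is normal, and $\max_j\|X_j\|_n\leq K$.

*Condition* 2. The coefficients satisfy $\max_i\sum_j\min\{1,|\gamma_{ij}|/(\sigma_{ii}^{1/2}\lambda)\}\leq k$.

*Condition* 3. The matrix $\Omega_0$ is positive definite, and

$$\|\Omega_0\|_{L_\infty}\leq M,\qquad\frac{\lambda_{\max}(\Omega_0)}{\lambda_{\min}(\Omega_0)}\leq C_0,\qquad\max_i\sum_j\min\left(1,\frac{|\omega_{ij}|}{M\tau}\right)\leq d .$$

These are scale-equivariant versions of the capped-$\ell_1$ conditions of Ren et al. (2015) and Chen et al. (2016). Let $\Theta(k,d,M)$ be the set of pairs $(\Gamma_0,\Omega_0)$ satisfying Conditions 2 and 3. Let $\Theta_0(k,d,M)$ be its subset on which the rows of $\Gamma_0$ and $\Omega_0$ have at most $k$ and $d$ nonzero entries, respectively.

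**Theorem 1.** *Suppose that Conditions 1–3 hold and that $A$ exceeds a constant depending only on $K$ and $C_0$. Conditionally on $X$, with probability at least $1-C\exp(-n\tau^2)$,*

$$\|\hat\Omega-\Omega_0\|_2\leq\|\hat\Omega-\Omega_0\|_{L_\infty}\leq CM\min(1,\ d\tau+d^{1/2}k\lambda^2),\tag{3}$$

*where $C$ depends only on $A$, $K$ and $C_0$. If $\max_i|\gamma_i|_0\leq k$, no condition on $X$ is needed.*

For comparison with Cai et al. (2013), consider their classes

$$\max_i\sum_j|\gamma_{ij}|^{\delta_1}\leq s_1,\qquad\max_i\sum_j|\omega_{ij}|^{\delta_2}\leq s_2\qquad(0\leq\delta_1,\delta_2<1).\tag{4}$$

Take $\lambda=\tau=\{\log(pq)/n\}^{1/2}\leq1$ and $d_*=s_2(M\tau)^{-\delta_2}$. We may assume that $d_*\geq1$, since otherwise the zero matrix attains the rate below.

**Corollary 1.** *Suppose that Condition 1, the first two bounds in Condition 3 and* (4) *hold, and that*

$$s_1\leq C'M^{-\delta_1/2}\,d_*^{1/2}\left\{\frac{n}{\log(pq)}\right\}^{(1-\delta_1)/2}.\tag{5}$$

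*Take $k=\lceil s_1(M^{1/2}/\tau)^{\delta_1}\rceil$ and $A$ as in Theorem 1. With probability $1-O\{(pq)^{-1}\}$,*

$$\|\hat\Omega-\Omega_0\|_2\leq CM^{1-\delta_2}s_2\left\{\frac{\log(pq)}{n}\right\}^{(1-\delta_2)/2}.$$

This is the conclusion of Theorem 4 of Cai et al. (2013). Their sparsity condition has $(1+M)^{-1}N_q^{\delta_1-2}$ where (5) has $M^{-\delta_1/2}d_*^{1/2}$, with $N_q$ a bound on $\|\mathrm{cov}(x)^{-1}\|_{L_\infty}$. The admissible sparsity is thus larger by a factor of order at least $d_*^{1/2}$. Moreover, $N_q$ has disappeared, so the markers may be in perfect linkage.

### 3·2. *Minimax lower bounds*

In this subsection and in §4, $x\sim N(0,I_q)$, $z$ is normal, $\lambda=(\log q/n)^{1/2}$ and $\tau=(\log p/n)^{1/2}$. Define

$$\mathcal R_2(\Theta)=\inf_{\check\Omega}\sup_{\Theta}\{E(\|\check\Omega-\Omega_0\|_2^2)\}^{1/2},$$

where the infimum is over all estimators. Define $\mathcal R_\infty$ in the same way using the matrix $L_\infty$ norm.

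**Theorem 2.** *Let $d\leq\min(n,p)$ and $kd^{1/2}\leq q^\nu$, where $0<\nu<1/2$. There is a $c>0$, depending only on $\nu$, such that*

$$\mathcal R_2\{\Theta(k,d,M)\}\geq cM\min(1,\ d^{1/2}k\log q/n),\tag{6}$$

$$\mathcal R_\infty\{\Theta_0(k,d,M)\}\geq cM\min(1,\ d^{1/2}k\log q/n),\tag{7}$$

$$\mathcal R_2\{\Theta_0(k,d,M)\}\geq cM\min[1,\ k\{\log q+(d\log q)^{1/2}\}/n].\tag{8}$$

The bounds (6) and (7) use a sparse mixture with matched marginal variances, a device from unknown-variance testing (Ingster et al., 2010). For (8), the markers are distributed over random overlapping groups of genes.

For the other term of the rate, suppose that

$$p\geq n^\beta\ \text{ for some }\beta>1,\qquad d=o\{n^{1/2}(\log p)^{-3/2}\}.\tag{9}$$

Under (9), Cai et al. (2016; Theorem 1 of arXiv:1212.2882) prove that, without covariates, the minimax squared spectral norm risk over the precision matrices in $\Theta_0(k,d,M)$ is of order $M^2d^2\log p/n$.

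**Corollary 2.** *Under the conditions of Theorem 2,* (9) *and $\log q\leq n$, each of $\mathcal R_2(\Theta)$, $\mathcal R_\infty(\Theta)$ and $\mathcal R_\infty(\Theta_0)$ is of order*

$$M\min\left\{1,\ d\left(\frac{\log p}{n}\right)^{1/2}+d^{1/2}\frac{k\log q}{n}\right\}.$$

In this regime, the oracle rate is attainable over $\Theta(k,d,M)$ if and only if $k=O\{(dn\log p)^{1/2}/\log q\}$.

## 4. Limits of plug-in and low-degree methods

Let $S_{xy}$ be the sample cross-covariance matrix. We call an estimator a plug-in estimator at level $\lambda_n$ if it equals a fixed function of $Y$ whenever no entry of $S_{xy}$ exceeds $\lambda_n$ in absolute value. On that event the lasso and the Dantzig selector with tuning parameter $\lambda_n$ vanish. The definition therefore covers every estimator computed from their residuals, including that of Cai et al. (2013).

**Theorem 3.** *Let $d\leq p$, $k\leq q$, $\log(pq)\leq n$ and $\lambda_n\geq C\{\log(pq)/n\}^{1/2}$ for a large absolute constant $C$. For every plug-in estimator $\check\Omega$ at level $\lambda_n$, there is a point of $\Theta_0(k,d,2)$ at which*

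$$\mathrm{pr}\{\|\check\Omega-\Omega_0\|_2\geq\tfrac14\min(1,\ dk\log q/n)\}\geq1/4 .$$

The product $dk$ also limits tests based on low-degree polynomials. Let $P_0$ be the law of the sample at $(\Gamma_0,\Omega_0)=(0,I)$.

**Theorem 4.** *Let $d^2\leq p$, $k^2\leq q$ and $1\leq D\leq n$. There is a prior on $\Theta_0(k,d,2)$ under which $\|\Omega_0-I\|_2\geq\frac12\min\{1,dk/(nD)\}$, and whose mixture law $\bar P$ satisfies*

$$\{E_{\bar P}(f)-E_{P_0}(f)\}^2\leq\frac{d^2k^2}{pq}\,\mathrm{var}_{P_0}(f)$$

*for every polynomial $f$ of degree at most $D$ in the entries of $(X,Y)$.*

Failure of polynomials of polylogarithmic degree is commonly taken as evidence against polynomial-time algorithms (Kunisky et al., 2019); it is not a proof that none exists. The calculation is of the kind used for sparse canonical correlation by Laha & Mukherjee (2021). See also Xie & Huang (2026).

## 5. Extension

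Normality of the errors can be exchanged for a tail condition on the covariates. Let $|a|_x=\{E(a^{\rm T}x)^2\}^{1/2}$, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm.

*Condition* 4. The vector $x$ has mean zero and nonsingular covariance matrix $\Sigma_x$. For all $a$, $i$ and $j$, we have $\|a^{\rm T}x\|_{\psi_2}\leq K|a|_x$, $E(x_j^2)\leq K^2$ and $\|z_i\|_{\psi_2}\leq K\sigma_{ii}^{1/2}$.

Split $3n$ observations into equal parts $(X,Y)$, $(X',Y')$ and $(X'',Y'')$. Compute $\hat\Gamma$, $R$ and $\hat\sigma_i$ from the first part, and put $R'=Y'-X'\hat\Gamma^{\rm T}$ and $R''=Y''-X''\hat\Gamma^{\rm T}$. On $\mathbb R^q$, define

$$|a|_\circ=\inf\Big\{\sum_s\|Xa_s\|_n:\ a=\sum_sa_s,\ |a_s|_0\leq4k\Big\},\qquad |b|^\circ=\sup\{a^{\rm T}b:\ |a|_0\leq4k,\ \|Xa\|_n\leq1\}.\tag{10}$$

For $v\in\mathcal D$ with $m=|v|_1\leq\rho_1^{-4}$, let

$$\hat\theta_v\in\arg\min_\theta\{\|Rv-X\theta\|_n+\rho_1|\theta|_\circ\},\qquad U_v'=R'v-X'\hat\theta_v,\qquad U_v''=R''v-X''\hat\theta_v,$$

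$$\hat g_v\in\arg\min_{g\in\mathbb R^n}\{\|g\|_n+(n\rho_m)^{-1}|X'^{\rm T}U_v'-X''^{\rm T}g|^\circ\},\qquad \hat s_v=R''^{\rm T}(U_v''-\hat g_v)/n .$$

Combining moments from one part with the design from another follows Bradic et al. (2019). Replace (2) by

$$|w^{\rm T}\hat s_v|\leq A\hat\sigma_i^2|w|_1|v|_2\phi_{|v|_1}$$

for all such $v$ with $v_i=0$, and keep the remaining steps.

**Theorem 5.** *Under Conditions 2–4, and for $A$ exceeding a constant depending only on $K$ and $C_0$, the modified estimator satisfies* (3) *with probability at least $1-C\exp(-n\tau^2)$.*

## Appendix

### *Proofs of the theorems*

Write $\sigma^2=\lambda_{\max}(\Sigma_0)$, so that $\sigma_{ii}$ and $1/\omega_{ii}$ lie in $[\sigma^2/C_0,\sigma^2]$. Put $\Delta=\Gamma_0-\hat\Gamma$ and $F=X\Delta^{\rm T}$, so that $R=Z+F$. By (10),

$$\|Xa\|_n\leq|a|_\circ,\qquad|\langle r,Xa\rangle|\leq\|r\|_*|a|_\circ.\tag{A1}$$

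We begin with Maurey's sampling argument (Pisier, 1981).

**Lemma A1.** *For a nonzero vector $b$ and an integer $m\geq1$, there is a random integer vector $v$, supported within the support of $b$, with $|v|_1=m$ and the following properties. The vector $\bar b=|b|_1v/m$ has mean $b$, and for every matrix $H$ with columns $H_j$,*

$$E|H(\bar b-b)|_2^2\leq m^{-1}|b|_1^2\max_j|H_j|_2^2 .$$

*Proof.* Let $v$ be a sum of $m$ independent vectors, each equal to $\mathrm{sign}(b_j)e_j$ with probability $|b_j|/|b|_1$, where $e_j$ is the $j$th unit vector. Bound the variance of each summand by its second moment. □

**Lemma A2.** *If Condition 2 holds and $\max_j\|X_j\|_n\leq K$, then*

$$|\gamma_i-\hat\gamma_i|_\circ\leq2\alpha+2\|Z_i\|_*,\qquad\alpha=K\sigma k^{1/2}\lambda.$$

*If $|\gamma_i|_0\leq k$, this holds for every $X$ with $\alpha=0$.*

*Proof.* At most $k$ entries of $\gamma_i$ exceed $\sigma_{ii}^{1/2}\lambda$ in absolute value, and the others have $\ell_1$ norm at most $k\sigma\lambda$. Keep the former and apply Lemma A1 with $m=k$ to the latter. This gives a random $\bar\gamma$ with $|\bar\gamma|_0\leq2k$, $E(\bar\gamma)=\gamma_i$ and $E\|X(\bar\gamma-\gamma_i)\|_n^2\leq\alpha^2$. If $|\gamma_i|_0\leq k$, take $\bar\gamma=\gamma_i$ instead.

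Since $\bar\gamma-\hat\gamma_i$ is $4k$-sparse,

$$|\gamma_i-\hat\gamma_i|_\circ\leq E\|X(\bar\gamma-\hat\gamma_i)\|_n\leq\|F_i\|_n+\alpha .$$

By the definition of $\hat\gamma_i$, $\|Z_i+F_i\|_n^2\leq E\|Y_i-X\bar\gamma\|_n^2\leq\|Z_i\|_n^2+\alpha^2$. With (A1), this gives $\|F_i\|_n^2-\alpha^2\leq2\|Z_i\|_*(\|F_i\|_n+\alpha)$. Hence $\|F_i\|_n\leq\alpha+2\|Z_i\|_*$. □

*Proof of Theorem* 1. The first inequality in (3) holds for every symmetric matrix. Put $\epsilon=d\tau+d^{1/2}k\lambda^2=d^{1/2}\phi_d$. The loss never exceeds $2M$, so we may assume that $\epsilon$ is smaller than a suitable constant. For $1\leq m\leq1/\tau$ we have $\rho_1\rho_m\leq\rho_m^2\leq\phi_m$.

*Step* 1: *random errors.* Let $\eta_i=Z\omega_i/\omega_{ii}$. We claim that, with probability at least $1-C\exp(-n\tau^2)$,

$$\max_{i,j}|\langle Z_i,Z_j\rangle-\sigma_{ij}|\leq C\sigma^2\tau,\tag{A2}$$

$$\|Zv\|_*\leq10\rho_{|v|_1}\|Zv\|_n\qquad(v\in\mathcal D),\tag{A3}$$

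$$|\langle\eta_i,r_v\rangle|\leq3\sigma|v|_1^{1/2}\tau\qquad(1\leq i\leq p,\ v\in\mathcal D,\ v_i=0).\tag{A4}$$

Bernstein's inequality gives (A2). For the other two bounds, the number of integer vectors with $|v|_1=m$ is at most $(2p)^m\leq\exp(2mn\tau^2)$.

For such a vector, $g=Zv/(v^{\rm T}\Sigma_0v)^{1/2}$ is standard normal. If $|T|\leq4k$, Gaussian concentration gives

$$\mathrm{pr}\{|P_Tg|_2>2k^{1/2}+(8n)^{1/2}\rho_m\}\leq\exp(-4n\rho_m^2).$$

There are at most $q^{4k}\leq\exp(4kn\lambda^2)$ maximal sets $T$, and $k/n\leq\rho_m^2$. Thus $\|g\|_*\leq5\rho_m$ for all $v$, except with probability $\sum_{m\geq1}\exp(-2mn\tau^2)$. Also $\mathrm{pr}(\|g\|_n<1/2)\leq e^{-n/8}$ and $|\mathcal D|\leq2e^{2n\tau}$. For $\tau\leq1/32$, (A3) follows.

If $v_i=0$, then $r_v$ is a function of $X$ and $(Z_j)_{j\neq i}$. By normality $\eta_i$ is independent of these, and its entries have variance $1/\omega_{ii}\leq\sigma^2$. Hence $\langle\eta_i,r_v\rangle$ is conditionally centred normal with variance at most $\sigma^2/n$. Therefore (A4) fails with probability at most $2p\sum_{m\geq1}\exp(-5mn\tau^2/2)\leq C\exp(-n\tau^2)$.

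The rest of the proof is deterministic.

*Step* 2: *residuals and feasibility.* By (A2) and (A3), $\|Z_j\|_n\leq2\sigma$ and $\|Z_j\|_*\leq20\sigma\rho_1$. Lemma A2 and (A1) yield

$$\max_j|\gamma_j-\hat\gamma_j|_\circ\leq C\sigma\rho_1,\qquad\max_{i,j}|\langle R_i,R_j\rangle-\sigma_{ij}|\leq C\sigma^2\phi_1.\tag{A5}$$

In particular, $\sigma^2/(2C_0)\leq\hat\sigma_i^2\leq2\sigma^2$. For every $u\in\mathbb R^p$ and $1\leq m\leq1/\tau$, they also give

$$|\langle Fu,r\rangle|\leq C\sigma|u|_1\phi_m\quad\text{whenever }\|r\|_*\leq10\rho_m.\tag{A6}$$

Fix $i$, and put $w^*=\omega_i/\omega_{ii}$ and $\mu=M/\omega_{ii}$, so that $1\leq|w^*|_1\leq\mu$. Since $Rw^*=\eta_i+Fw^*$, (A4) and (A6) show that $w^*$ satisfies (2) when $A$ is large enough.

Hence $\hat w=\hat w^{(i)}$ exists and $|\hat w|_1\leq|w^*|_1$. The error $h=\hat w-w^*$ has $h_i=0$ and $|h|_1\leq2\mu$. Applying (2) to both $\hat w$ and $w^*$, and then (A6), we obtain

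$$|\langle Zh,r_v\rangle|\leq C\sigma\mu\phi_{|v|_1}\qquad(v\in\mathcal D,\ v_i=0).\tag{A7}$$

*Step* 3: *choice of direction.* Let $m\leq1/\tau$ be a positive integer and suppose that $h\neq0$. Lemma A1 provides $v\in\mathcal D$ with $v_i=0$ and $|v|_1=m$ such that $\bar h=|h|_1v/m$ satisfies

$$|\bar h|_1=|h|_1\leq2\mu,\qquad\|Z(h-\bar h)\|_n\leq2\sigma m^{-1/2}|h|_1 .$$

By (A3), $r^0=Zv/\|Zv\|_n$ is feasible in (1). As $\bar h$ is a positive multiple of $v$, it follows that $\langle R\bar h,r^0\rangle\leq\langle R\bar h,r_v\rangle$. Using (A6) on both sides gives

$$\|Z\bar h\|_n=\langle Z\bar h,r^0\rangle\leq\langle Z\bar h,r_v\rangle+C\sigma\mu\phi_m .$$

Replace $\bar h$ by $h$ on both sides, and use $\|r_v\|_n\leq1$ and (A7). This gives $\|Zh\|_n\leq4\sigma m^{-1/2}|h|_1+C\sigma\mu\phi_m$.

By (A2) and $\tau\leq1/m$,

$$\sigma^2|h|_2^2/C_0\leq h^{\rm T}\Sigma_0h\leq\|Zh\|_n^2+C\sigma^2|h|_1^2/m.$$

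Thus, for a constant $C_1$,

$$|h|_2\leq C_1m^{-1/2}|h|_1+C\mu\phi_m.\tag{A8}$$

*Step* 4: *error of a row.* Let $S=\{j:|\omega_{ij}|>M\tau\}$. Condition 3 gives $|S|\leq d$ and $|w^*_{S^c}|_1\leq\mu d\tau$. Since $|\hat w|_1\leq|w^*|_1$,

$$|h|_1\leq2|h_S|_1+2|w^*_{S^c}|_1\leq2d^{1/2}|h|_2+2\mu d\tau .$$

Take $m=\lceil16C_1^2\rceil d$, which is at most $1/\tau$ when $\epsilon$ is small. Substitution in (A8) gives

$$|h|_2\leq C\mu\phi_d,\qquad|h|_1\leq C\mu\epsilon .$$

Since $e_i^{\rm T}\Sigma_0w^*=1/\omega_{ii}$, (A5) implies that

$$|\langle R_i,R\hat w\rangle-1/\omega_{ii}|\leq C\sigma^2\mu\phi_1+\sigma^2|h|_2\leq C\sigma^2\mu\phi_d .$$

The truncation level in $t_i$ lies between $\sigma^2/(4C_0^2)$ and $1/\omega_{ii}$. Therefore $|1/t_i-\omega_{ii}|\leq C\omega_{ii}\min(1,\mu\phi_d)$. Splitting $\omega_i$ over $S$ and $S^c$ gives $|\omega_i|_1\leq C_0d^{1/2}\omega_{ii}+Md\tau$. Hence

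$$|\hat w/t_i-\omega_i|_1\leq\omega_{ii}|h|_1+C\min(1,\mu\phi_d)(C_0d^{1/2}\omega_{ii}+Md\tau)\leq CM\epsilon .$$

This holds for every $i$. Finally, $\Omega_0$ is feasible in the last step of the construction, so $\|\hat\Omega-\Omega_0\|_{L_\infty}\leq2\|\tilde\Omega-\Omega_0\|_{L_\infty}\leq CM\epsilon$. □

*Proof of Corollary* 1. We have $\min(1,t)\leq t^\delta$ for $t>0$ and $0\leq\delta<1$, and $\sigma_{ii}\geq1/\omega_{ii}\geq1/M$. Conditions 2 and 3 therefore hold with the stated $k$ and $d=\lceil d_*\rceil\leq2d_*$. By (5), $k\leq1+C'd^{1/2}/\tau$, so the bound in (3) is at most $CMd_*\tau$. □

*Proof of Theorem* 2. By rescaling $y$ we may take $M=2$. Let $G$ be a $p\times q$ matrix with nonnegative entries, at most $d$ nonzero rows and $\|GG^{\rm T}\|_{L_\infty}\leq1/2$. Let $P_G$ be the law of the sample when

$$\Gamma_0=G,\qquad\Omega_0=(I-GG^{\rm T})^{-1}=\sum_{r\geq0}(GG^{\rm T})^r.\tag{A9}$$

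Then $\|\Omega_0\|_{L_\infty}\leq2$, the eigenvalues of $\Omega_0$ lie in $[1,2]$, and its rows have at most $d$ nonzero entries. In both norms, $\|\Omega_0-I\|\geq\|GG^{\rm T}\|$.

Under $P_G$, the covariance matrix of $(x,y)$ is $I+V_G$, where $V_G$ has zero diagonal blocks and off-diagonal blocks $G^{\rm T}$ and $G$. Gaussian integration gives

$$\int\frac{dP_G\,dP_{G'}}{dP_0}=\det(I-V_GV_{G'})^{-n/2}=\det(I-GG'^{\rm T})^{-n}.$$

For a prior on $G$, let $\chi$ be the mean of this quantity over two independent draws. The two error probabilities of any test of $P_0$ against the mixture sum to at least $1/(2\chi)$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). An estimator yields the test that rejects when $\|\check\Omega-I\|\geq\min_G\|GG^{\rm T}\|/2$. Hence, if $\chi$ is bounded, the minimax risk is at least $c\min_G\|GG^{\rm T}\|$.

Put $L=\log q$ and $\kappa=(1-2\nu)/14$. Given $l\leq q^\nu$, form $l$ disjoint pools of $\lfloor q/l\rfloor$ markers, and independently draw a marker $j_b$ uniformly from each pool $b$. For two such draws, let $\mathcal J=\{b:j_b=j_b'\}$. Its size $J$ is binomial with success probability at most $2l/q$, so

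$$E\exp(14\kappa LJ)\leq\exp(2l^2q^{-2\nu})\leq e^2.\tag{A10}$$

*Rank-one priors.* Let $u$ be a nonnegative unit vector supported on the first $d$ genes, and let $\theta\leq\kappa\min(1,l\lambda^2)$. Set $G=(\theta/l)^{1/2}u\sum_be_{j_b}^{\rm T}$. Then $GG^{\rm T}=\theta uu^{\rm T}$ and

$$\chi=E\{(1-\theta J/l)^{-n}\}\leq E\exp(2\kappa LJ)\leq e^2 .$$

Let $u_0$ have its first $d$ entries equal to $d^{-1/2}$ and the rest zero.

For (6), take $u=u_0$, $l=\lfloor kd^{1/2}\rfloor$ and $\theta=\kappa\min(1,l\lambda^2)$. Both norms of $GG^{\rm T}$ equal $\theta$. Since $\sigma_{ii}\geq1/2$, the sum in Condition 2 is at most $l(2\kappa/d)^{1/2}\leq k$.

For (7), take $u$ proportional to $e_1+u_0$, $l=k$ and $\theta=\kappa\min(d^{-1/2},k\lambda^2)$. The rows of $G$ are $k$-sparse, and $\|GG^{\rm T}\|_{L_\infty}=\theta(1+d^{1/2})/2\leq1/2$.

Taking $u=e_1$, $l=k$ and $\theta=\kappa\min(1,k\lambda^2)$ proves (8) when $d<L$.

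*Overlapping groups.* It remains to prove (8) for $d\geq L$. Put $t=\lfloor(d/L)^{1/2}\rfloor$, $m=\lfloor d/t\rfloor$ and $l=kt\leq q^\nu$. Then

$$(dL)^{1/2}/2\leq m\leq2(dL)^{1/2},\qquad m/t\leq4L .$$

Independently of the markers, draw $k$ independent uniform ordered partitions of $\{1,\ldots,mt\}$ into $t$ blocks of size $m$. List all the blocks as $B_1,\ldots,B_l$, and set

$$G=a\sum_{b=1}^l1_{B_b}e_{j_b}^{\rm T},\qquad a^2=\kappa\min\{1/n,\ 1/(km)\}.$$

Each nonzero row of $G$ has exactly $k$ nonzero entries. Each nonzero row of $GG^{\rm T}$ sums to $\theta=a^2km=\kappa\min(1,km/n)$, so $\|GG^{\rm T}\|_2=\|GG^{\rm T}\|_{L_\infty}=\theta$. This is the separation required in (8).

We need a bound on overlaps. Fix $j$ disjoint $m$-subsets of $\{1,\ldots,mt\}$ and pair them with $j$ distinct blocks of one random partition. Let $W$ be the total size of the $j$ intersections. Any $r$ given points fall in prescribed blocks with probability at most $m^r/(mt)_r$, where $(\cdot)_r$ is the falling factorial. Since $j\leq t$,

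$$E\binom Wr\leq\binom{jm}{r}\frac{m^r}{(mt)_r}\leq\frac{(jm/t)^r}{r!}.$$

Expanding $\{1+(e^s-1)\}^W$ gives

$$E(e^{sW})\leq\exp\{4Lj(e^s-1)\}\qquad(s\geq0).\tag{A11}$$

Let $\mathcal G$ be the event that $|B_b\cap B_{b'}|\leq8L$ for all $b\neq b'$. Blocks of the same partition are disjoint. For any other pair, (A11) with $j=s=1$ bounds the failure probability by $1/q$. As $l^2\leq q$, we have $\mathrm{pr}(\mathcal G)\geq1/2$. Our prior is the law of $G$ given $\mathcal G$.

For two draws, $H=GG'^{\rm T}=a^2\sum_{b\in\mathcal J}1_{B_b}1_{B_b'}^{\rm T}$ has $\|H\|_2\leq1/2$. Hence

$$-\log\det(I-H)=\sum_{r\geq1}\mathrm{tr}(H^r)/r\leq\mathrm{tr}(H)+\|H\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. On $\mathcal G$, using $\sum_{b'}|B_b'\cap B_{b'}'|=km$ and $d\leq n$,

$$n\|H\|_F^2=na^4\sum_{b,b'\in\mathcal J}|B_b\cap B_{b'}|\,|B_b'\cap B_{b'}'|\leq\kappa a^2J(m^2+8Lkm)\leq12\kappa^2LJ\leq6\kappa LJ .$$

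Also $n\,\mathrm{tr}(H)\leq\kappa\sum_{b\in\mathcal J}|B_b\cap B_b'|$. After inserting these two bounds, remove the conditioning from both draws at the cost of a factor of four. Given $\mathcal J$ and the first draw, apply (A11) with $s=\kappa$ to each partition of the second draw. Since $e^\kappa-1\leq2\kappa$, (A10) gives $\chi\leq4E\exp(14\kappa LJ)\leq4e^2$. □

*Proof of Corollary* 2. The lower bounds follow from Theorem 2 and the result quoted after (9), because $X$ is ancillary when $\Gamma_0=0$. For the upper bounds, Condition 1 holds with $K=3$ except with probability $qe^{-2n}\leq e^{-n}$. Thus (3) fails with probability at most $C/p+e^{-n}\leq C\tau^2$, and the loss is always at most $2M$. □

*Proof of Theorem* 3. In (A9), let $G$ equal $a$ on a $d\times k$ block and zero elsewhere, with $a^2=\min\{\lambda^2,1/(2dk)\}$. The precision matrices under $P_0$ and $P_G$ are at least $\theta=a^2dk$ apart, but $Y$ has the same law under both. Any function of $Y$ therefore has error at least $\theta/2$ with probability at least $1/2$ under one of them.

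The population cross-covariances are at most $\lambda$. By Bernstein's inequality, no entry of $S_{xy}$ exceeds $\lambda_n$ in absolute value with probability at least $3/4$ under either law. Intersecting the two events proves the theorem. □

*Proof of Theorem* 4. In (A9), take $G=a\zeta\xi^{\rm T}$ with $a^2=\min\{1/(2nD),1/(2dk)\}$. Here $\zeta$ and $\xi$ are indicators of independent uniform sets of $d$ genes and $k$ markers. Then $\|GG^{\rm T}\|_2=a^2dk$, as required.

By Mehler's formula, the likelihood ratio of one observation is

$$\sum_{r\geq0}(a^2dk)^{r/2}H_r(d^{-1/2}\zeta^{\rm T}y)\,H_r(k^{-1/2}\xi^{\rm T}x),$$

where the $H_r$ are the orthonormal Hermite polynomials. For unit vectors $u$ and $u'$, $E_{P_0}\{H_r(u^{\rm T}y)H_s(u'^{\rm T}y)\}$ equals $(u^{\rm T}u')^r$ if $r=s$, and zero otherwise. The projection of $d\bar P/dP_0-1$ onto polynomials of degree at most $D$ therefore has squared norm

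$$\sum_{1\leq r\leq D/2}\binom{n+r-1}{r}a^{2r}\,E\{(\zeta^{\rm T}\zeta')^r\}\,E\{(\xi^{\rm T}\xi')^r\}.$$

For $s\geq1$, the $s$th factorial moment of $\zeta^{\rm T}\zeta'$ is at most $(d^2/p)^s\leq d^2/p$. A set of size $r$ has at most $r!$ partitions, so $E\{(\zeta^{\rm T}\zeta')^r\}\leq r!\,d^2/p$. Similarly, $E\{(\xi^{\rm T}\xi')^r\}\leq r!\,k^2/q$. The binomial coefficient is at most $(2n)^r/r!$, so the sum is at most

$$\frac{d^2k^2}{pq}\sum_{1\leq r\leq D/2}(2na^2r)^r\leq\frac{d^2k^2}{pq}.$$

The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem* 5. Again assume that $\epsilon$ is small. Each probabilistic bound below holds simultaneously over the relevant $v$ and genes, with probability at least $1-C\exp(-n\tau^2)$.

The matrix deviation inequality of Liaw et al. (2017) states that, for a bounded symmetric set $\mathcal T$ and a standard normal vector $g$, with probability at least $1-2e^{-t^2}$,

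$$\sup_{a\in\mathcal T}\big|\|Xa\|_n-|a|_x\big|\leq CK^2n^{-1/2}\Big\{E\sup_{a\in\mathcal T}g^{\rm T}\Sigma_x^{1/2}a+t\sup_{a\in\mathcal T}|a|_x\Big\}.$$

Take $t=n^{1/2}\tau$, and let $\mathcal T$ be the convex hull of $\mathcal S=\{a:|a|_0\leq4k,\ |a|_x\leq1\}$. The expectation is at most $C(k\log q)^{1/2}$, so the bound is at most $C\rho_1\leq1/2$. Thus $\|Xa\|_n$ and $|a|_x$ agree within a factor of two on $4k$-sparse vectors. Consequently every $a$ lies in $2|a|_\circ\mathcal T$, and

$$|a|_x\leq\|Xa\|_n+C\rho_1|a|_\circ,\qquad|b|^\circ\leq2\sup_{a\in\mathcal S}a^{\rm T}b.\tag{A12}$$

Up to a factor of two, the last supremum is attained on a fixed net of at most $(5q)^{4k}$ points.

Bernstein's inequality gives (A2) in each part of the sample. For $m=|v|_1\leq1/\tau$ we have $|v|_1\leq m^{1/2}|v|_2$, and so $\|Zv\|_n\leq C\sigma|v|_2$. Given $Z$, apply the sub-Gaussian Hoeffding inequality on the net. In each part this yields

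$$|X^{\rm T}Zv/n|^\circ\leq C\sigma\rho_m|v|_2.\tag{A13}$$

In particular $\|Z_j\|_*\leq C\sigma\rho_1$. As $\max_j\|X_j\|_n\leq2K$, Lemma A2 gives (A5) as before.

Put $b_v=\Delta^{\rm T}v-\hat\theta_v$. Comparing $\hat\theta_v$ with $\Delta^{\rm T}v$ in its defining problem, and using $m^{1/2}\rho_1^2\leq1$, gives

$$\|Xb_v\|_n+\rho_1|b_v|_\circ\leq2\|Zv\|_n+C\sigma\rho_1^2|v|_1\leq C\sigma|v|_2 .$$

By (A12), $|b_v|_x\leq C\sigma|v|_2$. Given the first part, Bernstein's inequality on the net then yields

$$|X'^{\rm T}X'b_v/n-\Sigma_xb_v|^\circ+|X''^{\rm T}X''b_v/n-\Sigma_xb_v|^\circ\leq C\sigma\rho_m|v|_2,\qquad\|X''b_v\|_n\leq C\sigma|v|_2.\tag{A14}$$

We have $U_v'=Z'v+X'b_v$ and $U_v''=Z''v+X''b_v$. By (A13) and (A14), the criterion defining $\hat g_v$ is at most $C\sigma|v|_2$ at $g=X''b_v$, and hence also at $\hat g_v$. A second use of (A13) and (A14) shows that $r=U_v''-\hat g_v$ satisfies

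$$|X''^{\rm T}r/n|^\circ\leq C\sigma\rho_m|v|_2,\qquad\|r-Z''v\|_n\leq C\sigma|v|_2 .$$

The $j$th entry of $\hat s_v$ is

$$\langle Z_j'',Z''v\rangle+\langle Z_j'',r-Z''v\rangle+(\gamma_j-\hat\gamma_j)^{\rm T}X''^{\rm T}r/n .$$

By (A2), the first term is within $C\sigma^2m^{1/2}\tau|v|_2$ of $(\Sigma_0v)_j$. The vector $r-Z''v=X''b_v-\hat g_v$ is independent of $Z''$, so Hoeffding's inequality bounds the second term by $C\sigma^2m^{1/2}\tau|v|_2$. By (A5), the third is at most $C\sigma^2\rho_1\rho_m|v|_2$ in absolute value. Therefore

$$|\hat s_v-\Sigma_0v|_\infty\leq C\sigma^2\phi_m|v|_2 .$$

If $v_i=0$, then $w^{*\rm T}\Sigma_0v=0$. Thus $w^*$ is feasible for large $A$, and $|h^{\rm T}\Sigma_0v|=|\hat w^{\rm T}\Sigma_0v|\leq C\sigma^2\mu\phi_m|v|_2$. If $h\neq0$, Lemma A1 with $H=I$ gives $\bar h=|h|_1v/m$ with $|h-\bar h|_2\leq m^{-1/2}|h|_1$. Then

$$\sigma^2|\bar h|_2^2/C_0\leq\bar h^{\rm T}\Sigma_0\bar h\leq\sigma^2|\bar h|_2(C\mu\phi_m+m^{-1/2}|h|_1),$$

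which implies (A8). For small $\epsilon$, the choice $m=\lceil16C_1^2\rceil d$ is at most $\min(\tau^{-1},\rho_1^{-4})$. Step 4 of the proof of Theorem 1 now applies unchanged. □

## References

Bradic, J., Chernozhukov, V., Newey, W. K. & Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T., Li, H., Liu, W. & Xie, J. (2013). Covariate-adjusted precision matrix estimation with an application in genetical genomics. *Biometrika* **100**, 139–56.

Cai, T. T., Liu, W. & Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Assoc.* **106**, 594–607.

Cai, T. T., Liu, W. & Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**, 455–88.

Chen, M., Ren, Z., Zhao, H. & Zhou, H. (2016). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. *J. Am. Statist. Assoc.* **111**, 394–406.

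Ingster, Y. I., Tsybakov, A. B. & Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476–526.

Javanmard, A. & Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Ann. Statist.* **46**, 2593–622.

Kunisky, D., Wein, A. S. & Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Laha, N. & Mukherjee, R. (2021). On support recovery with sparse CCA: Information theoretic and computational limits. arXiv:2108.06463.

Liaw, C., Mehrabian, A., Plan, Y. & Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, pp. 277–99. Cham: Springer.

Lv, X., Cui, W. & Liu, Y. (2021). A sharp algorithmic analysis of covariate adjusted precision matrix estimation with general structural priors. arXiv:2105.04157.

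Meinshausen, N. & Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* **34**, 1436–62.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. Palaiseau: École Polytechnique.

Ren, Z., Sun, T., Zhang, C.-H. & Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.

Rosenbaum, M. & Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. *Ann. Statist.* **38**, 2620–51.

Shah, R. D. & Bühlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.* **38**, 68–91.

Tan, K., Romon, G. & Bellec, P. C. (2022). Noise covariance estimation in multi-task high-dimensional linear models. arXiv:2206.07256.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

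Xie, J. & Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

Yin, J. & Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Ann. Appl. Statist.* **5**, 2630–50.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* **11**, 2261–86.

Zhang, C.-H. & Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Statist. Soc.* B **76**, 217–42.
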